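# Learning Rational Stochastic Tree Languages in Total Variation at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis and Habrard proved that the canonical representation of a rational stochastic tree language can be identified in the limit from $k$ independent trees, with parameter error $O(k^\gamma)$ for every $\gamma>-1/2$. This does not control the inferred distribution: weights can be negative, the mean size can be infinite, and the inferred series can diverge. We show that every rational stochastic tree language can be learned in total variation at rate $k^{-1/2}$, with no moment or conditioning assumption. The bound holds at every sample size and is optimal in the rank, the alphabet size and the mean size of the trees. The almost sure rate is $\sqrt{\log\log k/k}$, which is also optimal. The algorithm is polynomial for each fixed rank. We give a second algorithm, polynomial with an exponent independent of the target, which estimates the canonical parameters at the optimal almost sure rate and returns absolutely convergent series that tend to the target in $\ell_1$.

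## 1 Introduction

A basic task of probabilistic grammatical inference is to estimate a distribution $P$ over trees from $k$ independent examples. The distribution is a *rational stochastic tree language* if it is computed by a tree automaton with real weights. This class contains the distributions generated by probabilistic tree automata. Denis and Habrard [1] gave an algorithm that almost surely identifies the canonical basis of any target in the class, and estimates its parameters within $O(k^\gamma)$ for any chosen $\gamma\in\,]-1/2,0[$. They conjectured that the inferred series is absolutely convergent with high probability on large samples.

Later work studied normalized representations [2] and spectral estimators [3]. For latent-variable grammars, Cohen *et al.* [4] proved a finite-sample bound that depends on the size of the trees considered and on singular values of the target. Chi [5] studied estimators for critical multitype branching processes with observed types. To our knowledge, no polynomial rate in total variation has been established for the whole class considered in [1].

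For strings, Denis, Esposito and Habrard [6] proved that the inferred series converge absolutely, and extracted from them distributions close to the target. Their analysis rests on a spectral radius being smaller than one. For trees, that radius can equal one. An arbitrarily small change of the weights can then make the series diverge. Even between probabilistic automata with $h+1$ states, a change of $k^{-1/2}$ can move the distribution by $k^{-2^{-h-1}}$ (Example 2). A better parameter rate alone therefore does not settle the problem.

Our first contribution is a stability inequality. In a suitable basis, a perturbation of size $\eta$ is brought under control by multiplying all the transition weights by $1-\eta$. The constants in this inequality are absolute.

Our second and main contribution determines the rate at which the distribution can be learned. Let $D_n$ be the number of transition weights of an $n$-state automaton. We learn any target of rank at most $n$ with $\ell_1$ error
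$$O\Big(\sqrt{(D_n\Lambda(P)+\log(1/\delta))/k}\Big)$$
and confidence $1-\delta$, where $\Lambda(P)$ is a logarithmic moment of the size, finite for every target (Theorem 1). We prove a matching lower bound (Theorem 2). In the limit, the error is almost surely at most $C\sqrt{\log\log k/k}$ for an absolute constant $C$, and this order cannot be improved (Theorem 4).

Our third contribution strengthens the convergence theorem of [1] while keeping a running time whose exponent does not depend on the target (Theorem 3). The inferred series become absolutely convergent and converge in $\ell_1$. For irreducible targets, the error on the transition weights is governed by the number of nodes in the sample, and can be as small as $k^{-1+o(1)}$.

Several of our tools are borrowed. Removing negative weights follows [6] and the discussion in [1]. Discretizing the weights of an automaton goes back to Abe and Warmuth [7]. Auerbach bases are close to the barycentric spanners used for hidden Markov models in [8]. We select among candidates by the minimum distance method of Yatracos [9,10], and count sign patterns as Goldberg and Jerrum do [11].

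Section 2 fixes notation and recalls known results. Section 3 establishes the stability inequality. Section 4 contains the algorithms and the lower bounds. Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Formal Power Series on Trees

Let $\mathcal F$ be a finite ranked alphabet with at least one constant and maximal arity $p\ge1$. Let $T$ be the set of trees over $\mathcal F$. The *size* $|t|$ of a tree is its number of nodes, and its *word* lists its symbols in preorder. No such word is a proper prefix of another.

A *multicontext* $c$ is a tree in which $m\ge0$ leaves are holes, written $\square$. Filling the holes from left to right gives $c[t_1,\dots,t_m]$, and $|c|$ counts the nodes that are not holes. A *context* has exactly one hole.

A *series* is a map $r:T\to\mathbb R$, and $\|r\|=\sum_t|r(t)|$. A *linear representation* $(V,\mu,\lambda)$ consists of a finite-dimensional real space $V$, a $q$-linear map $\mu(f):V^q\to V$ for each symbol $f$ of arity $q$, and a linear form $\lambda$. Composition defines a vector $\mu(t)$ for each tree and a multilinear map $\mu(c)$ for each multicontext. The series $t\mapsto\lambda(\mu(t))$ is called *rational*. Its *rank* is the least dimension of a representation computing it.

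In dimension $n$, the form $\lambda$ has $n$ coordinates and $\mu$ has
$$D_n=\sum_{f\in\mathcal F}n^{\mathrm{arity}(f)+1}\ge n$$
coordinates. Given a basis, $|\mu'-\mu|$ and $|\lambda'-\lambda|$ denote the sums of the absolute differences of the coordinates.

For a context $c$, let $\dot cr(t)=r(c[t])$. If $r$ has rank $n$, the series $\dot cr$ span an $n$-dimensional space $W$. The *canonical representation* of $r$ [1, Section 3] has $V=W^*$ and satisfies
$$\mu(t)=\bar t,\qquad \lambda(v)=v(r),\qquad\text{where }\bar t(\varphi)=\varphi(t)\text{ for }\varphi\in W.$$
Fix a total order on $T$ compatible with height. Selecting linearly independent vectors $\bar t$ greedily in this order gives the *canonical basis*. We call $r$ *irreducible* if $\{0\}$ and $W$ are the only subspaces of $W$ stable under all the maps $\dot c$.

### 2.2 Rational Stochastic Tree Languages

A *stochastic tree language* is a probability distribution $P$ on $T$. We set
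$$G_P(z)=\sum_tP(t)z^{|t|},\qquad \Lambda(P)=\Big(\sum_tP(t)\log^2(|\mathcal F|\,|t|)\Big)^{1/2}.$$
If the mean size is at most $L$, the inequalities of Minkowski and Jensen give
$$\Lambda(P)\le\log(e|\mathcal F|L).\tag{1}$$
The next lemma is a classical consequence of algebraicity; see [12, Chapter VII].

**Lemma 1.** *Let $P$ be a rational stochastic tree language. There are $c>0$ and $\alpha\in\,]0,1]$ such that $1-G_P(z)\sim c(1-z)^\alpha$ as $z\uparrow1$. The mean size is finite if and only if $\alpha=1$. Moreover, $P(|t|\ge x)=O(x^{-\alpha})$, so $\Lambda(P)<\infty$.*

*Proof.* The formal series $y=\sum_tX^{|t|}\mu(t)$ satisfies $y-X\sum_f\mu(f)(y,\dots,y)=0$. The Jacobian of this system in $y$ is the identity modulo $X$, hence invertible. Every derivation of $\mathbb R(X,y)$ over $\mathbb R(X)$ therefore vanishes, so this extension is algebraic.

Thus $G_P$ is algebraic. Since $1-z\le1-G_P(z)\to0$, its Puiseux expansion at $1$ gives the stated equivalent. The ratio $(1-G_P(z))/(1-z)$ increases to the mean size. Finally, $(1-e^{-1})P(|t|\ge x)\le1-G_P(1-1/x)$ for $x\geq 1$. □

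We call $\alpha$ the *exponent* of $P$. For a finite sample $S$, let $P_S$ be its empirical distribution. For an infinite sample, let $S_k$ consist of the first $k$ trees. The letter $C$ denotes absolute constants. Besides standard concentration inequalities and limit theorems, we use the following results.

- **(A)** [1, Theorem 2] There is an algorithm, polynomial for a fixed alphabet, that for every rational stochastic tree language almost surely returns the canonical basis from $S_k$ for all large $k$. We call it Basis.
- **(B)** [11, Corollary 2.1] If $s\ge v$, then $s$ polynomials of degree at most $d$ in $v$ real variables realize at most $(8eds/v)^v$ sign vectors in $\{-,0,+\}^s$.
- **(C)** [10, Chapters 3–4] For a class of sets of VC dimension at most $d$, points $x_1,\dots,x_m$ and independent uniform signs $\sigma_i$, we have $\mathbb E\sup_A|\sum_i\sigma_i1_A(x_i)|\le C\sqrt{dm}$.
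- **(D)** [13, Chapter 2] If $J\geq 2$ laws have Kullback–Leibler divergence at most $\kappa$ from a common law, every test among them has average success probability at most $(\kappa+\log2)/\log J$. For two laws at divergence at most $\kappa$, the two error probabilities of every test sum to at least $e^{-\kappa}/2$.

## 3 A Stable Linear Representation for Rational Stochastic Tree Languages

### 3.1 Defining the Representation

Let $(V,\mu,\lambda)$ be the canonical representation of a rational stochastic tree language $P$ of rank $n$. Each $\dot cP$ is summable, so $\|\cdot\|$ is a norm on $W$. Give $V=W^*$ the dual norm.

By Auerbach's lemma, there are bases $(\varphi_i)$ of $W$ and $(e_i)$ of $V$, made of vectors of norm one, such that $e_i(\varphi_j)$ is $1$ if $i=j$ and $0$ otherwise. We call $(e_i)$ a *balanced basis*. The coordinates of $v\in V$ in this basis are the numbers $v(\varphi_i)$.

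**Lemma 2.** *For every multicontext $c$, all $v_1,\dots,v_m\in V$ and all $\varphi\in W$,*
$$|\mu(c)(v_1,\dots,v_m)(\varphi)|\le\prod_{i=1}^m\|v_i\|\sum_{s_1,\dots,s_m\in T}|\varphi(c[s_1,\dots,s_m])|.$$
*In a balanced basis, all the coordinates of $\mu$ and $\lambda$ lie in $[-1,1]$.*

*Proof.* By the Hahn–Banach theorem, there are functions $g_i$ on $T$, bounded by $\|v_i\|$, such that $v_i=\sum_sg_i(s)\bar s$. These sums converge absolutely, since $\sum_s\|\bar s\|\le\sum_j\|\varphi_j\|=n$. Expanding by multilinearity gives the inequality. The case $c=f(\square,\dots,\square)$ bounds the coordinates of $\mu$, and $|\lambda(e_i)|=|e_i(P)|\le1$. □

We now bound the effect of a perturbation on all trees at once.

**Proposition 1.** *Let $(V,\mu',\lambda')$ satisfy $|\mu'-\mu|\le\eta\le1$ in a balanced basis. The series $r$ computed by $(V,(1-\eta)\mu',\lambda')$ satisfies*
$$\|r-P\|\le2\big(1-G_P(1-\eta)\big)+|\lambda'-\lambda|.$$
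*In particular, $r$ is absolutely convergent.*

*Proof.* Put $z=1-\eta$, so that $r(t)=z^{|t|}\lambda'(\mu'(t))$. For $t=f(t_1,\dots,t_q)$, define
$$\rho(t)=(\mu'(f)-\mu(f))(\mu'(t_1),\dots,\mu'(t_q)).$$
Then $\mu'(t)=\rho(t)+\mu(f)(\mu'(t_1),\dots,\mu'(t_q))$. By induction,
$$\mu'(t)=\sum_{t=c[u_1,\dots,u_m]}\mu(c)(\rho(u_1),\dots,\rho(u_m)),\tag{2}$$
where the sum runs over all decompositions of $t$, including $c=\square$. The term with $m=0$ is $\mu(t)$.

The quantity $h(s)=\sum_{s=c[s_1,\dots,s_m]}z^{|c|}\eta^m$ satisfies $h(f(s_1,\dots,s_q))=\eta+z\prod_ih(s_i)$. Hence $h(s)=1$ for every $s$, and the terms with $m\ge1$ sum to $1-z^{|s|}$.

Let $T_H$ be the set of trees of height at most $H$, with $T_{-1}=\emptyset$. We prove by induction on $H$ that
$$\sum_{u\in T_H}z^{|u|}\|\rho(u)\|\le\eta.\tag{3}$$
This is trivial for $H=-1$. If it holds for $H$, then (2) and Lemma 2 give, for every $\varphi\in W$,
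$$\sum_{t\in T_H}z^{|t|}|\mu'(t)(\varphi)-\varphi(t)|\le\sum_{c:\,m\ge1}z^{|c|}\eta^m\sum_{s_1,\dots,s_m}|\varphi(c[s_1,\dots,s_m])|=\sum_s|\varphi(s)|(1-z^{|s|}).\tag{4}$$
Taking $\varphi=\varphi_i$ and using the triangle inequality,
$$\sum_{t\in T_H}z^{|t|}|\mu'(t)(\varphi_i)|\le1.\tag{5}$$
Now expand the arguments in the definition of $\rho$ in the balanced basis. By (5),
$$\sum_{u\in T_{H+1}}z^{|u|}\|\rho(u)\|\le\sum_f\sum_{i_1,\dots,i_q}\|(\mu'(f)-\mu(f))(e_{i_1},\dots,e_{i_q})\|\le|\mu'-\mu|\le\eta.$$
This proves (3), so (4) and (5) hold with $T$ in place of $T_H$. To finish, write
$$r(t)-P(t)=z^{|t|}(\lambda'-\lambda)(\mu'(t))+z^{|t|}\big(\mu'(t)(P)-P(t)\big)-(1-z^{|t|})P(t).$$
By (5), the first term has norm at most $|\lambda'-\lambda|$. By (4), the second has norm at most $1-G_P(z)$. The third has norm exactly $1-G_P(z)$. □

*Example 1.* The factor $1-\eta$ cannot be omitted. On $\{a,f(\cdot,\cdot)\}$, the language $P(t)=2^{-|t|}$ has rank one and exponent $1/2$, and $\mu(f)(\bar a,\bar a)=\bar a/4$. If $1/4$ is replaced by any $x>1/4$, the series diverges, because the Catalan numbers have growth rate $4$. The algorithm of [1] accepts any $x$ with $|P_{S_k}(c[f(a,a)])-xP_{S_k}(c[a])|\le k^\gamma$ for all contexts $c$ of the sample. Since $\sup_t|P_{S_k}(t)-P(t)|=o(k^\gamma)$ almost surely, it eventually accepts $x=1/4+k^\gamma/2$. The conjecture of [1] thus fails unless the choice among solutions is restricted.

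*Example 2.* We adapt a polynomial system known from the analysis of Newton's method [14]. Take states $q_0,\dots,q_h$, with $q_h$ initial. For $i\ge1$, the rules $q_i\to f(q_i,q_i)$ and $q_i\to g(q_{i-1})$ have probability $1/2$. The rules $q_0\to a$ and $q_0\to b$ have probabilities $1-\zeta$ and $\zeta$. The probability $y_i$ that $q_i$ produces a finite tree without $b$ satisfies $y_i=(y_i^2+y_{i-1})/2$, that is, $(1-y_i)^2=1-y_{i-1}$. Derivations terminate almost surely for $\zeta=0$, hence for every $\zeta$. Changing $\zeta$ from $0$ to a positive value moves the distribution by at least $1-y_h=\zeta^{2^{-h}}$.

### 3.2 Building a Stochastic Language from a Representation

Let $r$ be a series. For $m\ge1$ and a word $u$, let $R(m,u)$ be the sum of $r(t)$ over the trees of size $m$ whose word begins with $u$. Write $R(m)$ when $u$ is empty, and let $x_+=\max(x,0)$. For a tree $t$ with word $x_1\cdots x_m$, set
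$$\tilde r(t)=R(m)_+\prod_{i=1}^m\frac{R(m,x_1\cdots x_i)_+}{\sum_{g\in\mathcal F}R(m,x_1\cdots x_{i-1}g)_+},$$
with $0/0=0$. Given $M\ge1$, let $Z=\sum_{m\le M}R(m)_+$. If $Z>0$, define $Q_{r,M}(t)=\tilde r(t)/Z$ for $|t|\le M$, and $Q_{r,M}(t)=0$ otherwise.

**Lemma 3.** *If $Z>0$, then $Q_{r,M}$ is a stochastic tree language. If $P$ is a stochastic tree language and $\epsilon_0=\|r-P\|+P(|t|>M)<1$, then $Z>0$ and $\|Q_{r,M}-P\|\le4\epsilon_0$.*

*Proof.* For $|u|<m$ we have $\sum_gR(m,ug)_+\ge R(m,u)_+$. Draw $m$ with probability $R(m)_+/Z$, then draw $m$ symbols successively with the ratios above. The current value $R(m,u)$ stays positive, so the process never blocks and ends with the word of a tree. Its law is $Q=Q_{r,M}$.

The same inequality gives $\tilde r(t)\le r(t)_+$ by telescoping. Also, $Z\ge\sum_{|t|\le M}r(t)\ge1-\epsilon_0$. Thus $(1-\epsilon_0)Q\le P+|r-P|$, and so $(Q-P)_+\le\epsilon_0Q+|r-P|$. Summing gives $\|Q-P\|=2\sum_t(Q(t)-P(t))_+\le4\epsilon_0$. □

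Given a representation of $r$ with rational coordinates, $Q_{r,M}$ can be evaluated and sampled in time polynomial in $M$ and in the size of the representation. Indeed, the equation in Lemma 1 determines $y$ modulo $X^{M+1}$ recursively. A prefix $u$ of the word of a tree determines a multicontext $c_u$, and $R(m,u)$ is the coefficient of $X^{m-|u|}$ in $\lambda(\mu(c_u)(y,\dots,y))$.

To compare such languages, we use the class $\mathcal A_n$ of all sets $\{t:\kappa\tilde r(t)>\tilde r'(t)\}$, where $\kappa>0$ and $r,r'$ have rank at most $n$.

**Lemma 4.** *On the trees of size at most $\ell$, the class $\mathcal A_n$ has VC dimension at most $CD_n\log(|\mathcal F|\ell)$.*

*Proof.* A set in $\mathcal A_n$ is specified by $v=2(D_n+n)+1\le5D_n$ real numbers. Suppose that $s\ge v$ trees of size at most $\ell$ are shattered. Their values under $\tilde r$ and $\tilde r'$ involve at most $4s\ell|\mathcal F|$ quantities $R(m,u)$. Each is a polynomial of degree at most $\ell+1$ in the parameters.

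Fix the signs of these polynomials. Each $\tilde r(t)$ and $\tilde r'(t)$ is then a fixed quotient of polynomials of degree at most $(\ell+1)^2$, with positive denominator. Membership of $t$ is therefore decided by the sign of one polynomial of degree at most $2(\ell+1)^2+1$.

Applying (B) to both stages gives $2^s\le(C\ell^2|\mathcal F|s/v)^{2v}$. Hence $s/v\le C\log(|\mathcal F|\ell)$. □

## 4 Inference of Rational Stochastic Tree Languages in Total Variation

### 4.1 Inference from a Finite Sample

Applying Lemma 4 at the size of the largest example would cost a factor $\sqrt{\log k}$ on targets with infinite mean size. We avoid this loss by treating each range of sizes according to its probability.

**Lemma 5.** *Let $S$ consist of $k$ independent trees drawn from a stochastic tree language $P$ with $\Lambda=\Lambda(P)<\infty$. With probability at least $1-\delta$,*
$$\sup_{A\in\mathcal A_n}|P_S(A)-P(A)|\le C\sqrt{(D_n\Lambda+\log(1/\delta))/k}.$$

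*Proof.* Partition $T$ into $E_0=\{t:\log(|\mathcal F||t|)\le\Lambda\}$ and
$$E_j=\{t:2^{j-1}\Lambda<\log(|\mathcal F||t|)\le2^j\Lambda\},\qquad j\ge1.$$
Markov's inequality gives $P(E_j)\le4^{1-j}$. By Lemma 4, the sets $A\cap E_j$ form a class of VC dimension at most $d_j=CD_n2^j\Lambda$. Let $k_j$ be the number of examples in $E_j$. Symmetrization, (C) and Jensen's inequality give
$$\mathbb E\sup_A|(P_S-P)(A\cap E_j)|\le\frac Ck\,\mathbb E\sqrt{d_jk_j}\le C\sqrt{\frac{d_jP(E_j)}k}\le C2^{-j/2}\sqrt{\frac{D_n\Lambda}k}.$$
Summing over $j$ bounds the expectation of the supremum in the statement. Changing one example changes that supremum by at most $1/k$, so McDiarmid's inequality completes the proof. □

Algorithm 1 builds candidates from a grid of representations and returns the one that best agrees with the sample. The grid does not depend on the conditioning of the target, thanks to Lemma 2 and Proposition 1.

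```
Data   : a sample S of k ≥ 2 trees, a rank bound n, δ ∈ ]0,1[
Result : a stochastic tree language
begin
   M ← largest size of a tree of S;   η ← 1/(kM);   Cand ← ∅;
   for all (μ', λ') on R^n whose coordinates are
           multiples of η/D_n in [-1,1] do
      r ← the series computed by (R^n, (1-η)μ', λ');
      if Q_{r,M} is defined then add it to Cand;
   Tests ← the sets {t : Q(t) > Q'(t)} for Q, Q' in Cand;
   for Q in Cand do
      draw a sample S' of ⌈k log(6|Cand|³/δ)⌉ trees from Q;
      score(Q) ← max over A in Tests of |P_{S'}(A) - P_S(A)|;
   return a candidate of least score;
end
```
**Algorithm 1:** Select$(S,n,\delta)$

There is always a candidate, since the grid contains a series that is positive on one constant and zero elsewhere. For a fixed alphabet and confidence, the expected running time is $(D_nkM)^{O(D_n)}$.

We can now state the main theorem. It also covers sources that are only close to the class.

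**Theorem 1.** *Let $P$ be a stochastic tree language with $\Lambda(P)<\infty$. Let $\epsilon_n(P)$ be the infimum of $\|P-P'\|$ over the rational stochastic tree languages $P'$ of rank at most $n$. Given $k\geq 2$ independent examples, Select returns with probability at least $1-\delta$ a stochastic tree language $Q$ such that*
$$\|Q-P\|\le C\epsilon_n(P)+C\sqrt{\frac{D_n\Lambda(P)+\log(1/\delta)}k}.$$
*In particular, this holds with $\epsilon_n(P)=0$ for every rational stochastic tree language of rank at most $n$.*

*Proof.* Let $\beta$ be the square root in the statement. We may assume $\beta\le1$. Since $D_n\Lambda(P)\ge2\log2$, we have $k^{-1/2}\le\beta$ and $x:=\log(3/\delta)/k\le\beta$. Each of the following events has probability at least $1-\delta/3$.

1. $P(|t|>M)\le x$. This is trivial if $x\geq1$. Otherwise, let $m$ be the largest integer with $P(|t|\ge m)>x$. The event holds when $M\ge m$, and $\Pr(M<m)\le(1-x)^k\le\delta/3$.
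2. $|P_S(A)-P(A)|\le C\beta$ for all $A\in\mathcal A_n$. This is Lemma 5.
3. For every candidate $Q$ and every test set $A$, the simulated frequency of $A$ is within $k^{-1/2}$ of $Q(A)$. This follows from Hoeffding's inequality and a union bound, conditionally on $S$.

Suppose that all three hold. Each test set is the intersection of a member of $\mathcal A_n$ with $\{t:|t|\le M\}$. By events 1 and 2, $|P_S(A)-P(A)|\le C\beta$ for every test set $A$. By event 3, every candidate $Q$ then satisfies
$$\Big|\mathrm{score}(Q)-\max_{A\in\mathrm{Tests}}|Q(A)-P(A)|\Big|\le C\beta.\tag{6}$$

Next we exhibit a good candidate. Let $P'$ be rational and stochastic, of rank at most $n$. Write its canonical representation in a balanced basis and round each coordinate toward zero onto the grid. By Lemma 2 the rounded coordinates lie in $[-1,1]$, and both $|\mu'-\mu|$ and $|\lambda'-\lambda|$ are at most $\eta$. After padding with zeros, this is one of the representations enumerated. Let $r$ be the corresponding series.

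Since $1-G_{P'}(1-\eta)\le\eta M+P'(|t|>M)$, Proposition 1 gives
$$\epsilon_0:=\|r-P'\|+P'(|t|>M)\le3/k+3P'(|t|>M)\le C\beta+3\|P-P'\|.$$
By Lemma 3, some candidate $Q^*$ satisfies $\|Q^*-P'\|\le4\epsilon_0$. (If $\epsilon_0\ge1$, any candidate does.) Hence $\|Q^*-P\|\le C\beta+13\|P-P'\|$.

Finally, let $Q$ be the output and let $A=\{t:Q(t)>Q^*(t)\}$. By (6) and the minimality of the score, $|Q(A)-P(A)|\le\frac12\|Q^*-P\|+C\beta$. Therefore
$$\|Q-Q^*\|=2\big(Q(A)-Q^*(A)\big)\le2\|Q^*-P\|+C\beta.$$
Apply the triangle inequality and take the infimum over $P'$. The last assertion follows from Lemma 1. □

By (1), targets of rank at most $n$ and mean size at most $L$, with $L\geq|\mathcal F|$, are learned within $\epsilon$ from $O((D_n\log L+\log(1/\delta))/\epsilon^2)$ examples. We show that this is optimal for large $L$. The construction uses rotations, which already appear in [6] as examples of rational languages that no probabilistic automaton generates.

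**Theorem 2.** *Let $p\ge2$, $n\ge12$, $L\ge(2^{11}p^2n)^2$, $\epsilon\le1/18$ and $\delta\le1/3$. Suppose that a learner using $k$ examples has $\ell_1$ error at most $\epsilon$, with probability at least $1-\delta$, on every rational stochastic tree language of rank at most $n$ and mean size at most $L$. Then*
$$k\ge c_p\,\frac{D_n\log L+\log(1/\delta)}{\epsilon^2},$$
*where $c_p>0$ depends only on $p$.*

*Proof.* Let $m=\lfloor n/6\rfloor-1\ge n/17$, $K=\lceil L^{1/4}\rceil\ge256$ and $\sigma=1/(64K^2)$. Choose a constant $a$ and a symbol $b$ of arity $p$, and write $\langle s,t\rangle=b(s,t,a,\dots,a)$. Put $u_1=a$ and $u_{j+1}=\langle a,u_j\rangle$.

An *item* is a tree $\langle u_{j_0},f(u_{j_1},\dots,u_{j_q})\rangle$, with $f\in\mathcal F$ and all indices at most $m$. There are $d=D_m\ge17^{-p-1}D_n$ items, each of size at most $2p^2m$. Let $P_0$ give probability $\sigma(1-\sigma)^\ell d^{-\ell}$ to each list
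$$t=\langle x_1,\langle x_2,\dots\langle x_\ell,a\rangle\dots\rangle\rangle$$
of $\ell\ge0$ items. Its mean size is at most $3p^2m/\sigma\le128p^2n\sqrt L\le L/2$.

For a real function $\omega$ on items, set $\omega(t)=\sum_i\omega(x_i)$. Let $\mathbb E_0$ denote expectation under $P_0$, let $\beta=9\epsilon\le1/2$, and define
$$h_\omega(t)=\cos\omega(t)-\mathbb E_0\cos\omega,\qquad P_\omega=P_0\,(1+\beta h_\omega).$$
Each $P_\omega$ is stochastic and at most $2P_0$, so its mean size is at most $L$.

*Rank.* The series $P_0(t)e^{\mathrm i\omega(t)}$ is computed by a complex-weighted automaton with $2m+2$ states:

- states $U_1,\dots,U_m$ recognize $u_1,\dots,u_m$ with weight one;
- for each item $x$ as above, the rule $f(U_{j_1},\dots,U_{j_q})\to B_{j_0}$ has weight $e^{\mathrm i\omega(x)}/d$;
- the rules $b(U_j,B_j,U_1,\dots,U_1)\to X$ have weight one;
- the rules $a\to Y$ and $b(X,Y,U_1,\dots,U_1)\to Y$ have weights $\sigma$ and $1-\sigma$, and $Y$ is the final state.

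Viewing $\mathbb C$ as $\mathbb R^2$, the real part of this series has rank at most $4m+4$. The case $\omega=0$ shows that $P_0$ has rank at most $2m+2$. So $P_\omega$ has rank at most $6m+6\le n$.

*Separation.* Consider the functions $\omega$ with values in $\{j\pi/(2K):1\le j\le K\}$. At most $2^dK^{d/2}$ of them differ from a given one on fewer than $d/2$ items. A greedy choice thus gives a family $\Omega$ with $|\Omega|\ge K^{d/4}$ whose members pairwise differ on at least $d/2$ items.

For any real function $\xi$ on items,
$$\mathbb E_0e^{\mathrm i\xi(t)}=\frac{\sigma}{1-(1-\sigma)\chi},\qquad\chi=\frac1d\sum_xe^{\mathrm i\xi(x)}.$$
Suppose that $|\xi(x)|\in[\pi/(2K),\pi]$ for at least half of the items. Since $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$, we get $\operatorname{Re}\chi\le1-1/(4K^2)$, and hence $|\mathbb E_0e^{\mathrm i\xi(t)}|\le1/16$.

For distinct $\omega,\omega'\in\Omega$, this applies to $\omega$, $\omega'$, $2\omega$, $2\omega'$ and $\omega\pm\omega'$. Expanding the square gives $\mathbb E_0(\cos\omega-\cos\omega')^2\ge13/16$, so $\mathbb E_0(h_\omega-h_{\omega'})^2\ge13/16-1/64\ge3/4$. As $|h_\omega-h_{\omega'}|\le3$, we obtain
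$$\|P_\omega-P_{\omega'}\|\ge\beta/4>2\epsilon.$$
The learner therefore identifies $\omega\in\Omega$ with probability at least $1-\delta$.

*Information.* Bounding the Kullback–Leibler divergence by the chi-square divergence gives $\mathrm{KL}(P_\omega,P_0)\le\beta^2$. Since $d\ge2$, we have $\log|\Omega|\ge4\log2$. By (D),
$$k\beta^2\ge\tfrac5{12}\log|\Omega|\ge\tfrac5{192}\,d\log L.$$
Moreover, $1+\beta h_{\omega'}\ge15/32$ and $\mathbb E_0(h_\omega-h_{\omega'})^2\le4$, so $\mathrm{KL}(P_\omega,P_{\omega'})\le9\beta^2$. By (D) again, $9k\beta^2\ge\log(1/(4\delta))$. The two bounds together prove the theorem. □

### 4.2 Inference in the Limit

We return to the setting of [1], where the rank is unknown. Let $P$ be a rational stochastic tree language of rank $n$ and exponent $\alpha$.

Our second algorithm uses every subtree of the sample. Let $N$ be the total number of nodes of $S$, and let $\Phi_S(u)$ be the fraction of these nodes at which the subtree $u$ is rooted. Write $N_k$ for the number of nodes of $S_k$. We do not need $\Phi_{S_k}$ to converge. It is enough that it stays close to $W$.

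**Lemma 6.** *With probability one, there are stochastic tree languages $\psi_k\in W$ such that, for every tree $u$,*
$$\Phi_{S_k}(u)-\psi_k(u)=O\big(\sqrt{\log\log k/N_k}\big).$$
*Moreover, $1/N_k=O((\log k/k)^{1/\alpha})$ with probability one.*

*Proof.* Concatenate the words of the examples, and let $s_i$ be the subtree rooted at position $i$. The first $i-1$ letters consist of complete words followed by a proper prefix $v$, possibly empty, of the current word. Every tree whose word extends $v$ is uniquely of the form $c[u]$, where the word of the context $c$ begins with $v\square$. Given these letters, the law $\psi^{(i)}$ of $s_i$ is thus proportional to the sum of $\dot cP$ over those contexts. This sum converges in $\ell_1$ and $W$ is closed, so $\psi^{(i)}\in W$. Let $\psi_k$ be the average of $\psi^{(1)},\dots,\psi^{(N_k)}$.

Fix $u$ and let $Y_i=1_{s_i=u}-\psi^{(i)}(u)$. This variable has mean zero given the first $i-1$ letters, and is determined by the first $i+|u|-1$ letters. Along each residue class modulo $|u|$, the $Y_i$ are therefore martingale differences bounded by one. By the maximal form of Azuma's inequality, the first $2^j$ partial sums in a class are all at most $2\sqrt{2^j\log j}$ in absolute value, except with probability at most $2j^{-2}$. The Borel–Cantelli lemma gives
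$$\sum_{i\le N}Y_i=O(\sqrt{N\log\log N})\quad\text{almost surely}.$$
By Lemma 1, the $k$-th example has size at most $k^{2/\alpha}$ for all large $k$, almost surely. Hence $\log\log N_k=O(\log\log k)$, which proves the first claim.

By Lemma 1 again, there is $c'>0$ such that, for $x\ge2$,
$$\Pr(N_k\le x)\le(1-1/x)^{-x}G_P(1-1/x)^k\le4\exp(-c'kx^{-\alpha}).$$
These probabilities are summable for $x=(c'k/(2\log k))^{1/\alpha}$, which proves the second claim. □

Given trees $t_1,\dots,t_n$, let $\mathcal C$ be the finite set of contexts of height at most $n+\max_j\mathrm{height}(t_j)$. For a series $\psi$ and a tree $s$, define the matrix and the column
$$H(\psi)=\big(\psi(c[t_j])\big)_{c\in\mathcal C,\ j\le n},\qquad H_s(\psi)=\big(\psi(c[s])\big)_{c\in\mathcal C}.$$

**Lemma 7.** *Let $\bar t_1,\dots,\bar t_n$ be the canonical basis. Then $H(P)$ has rank $n$. If $P$ is irreducible, $H(\psi)$ has rank $n$ for every nonzero $\psi\in W$.*

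*Proof.* Call a context *elementary* if it has the form $f(t_{i_1},\dots,\square,\dots,t_{i_q})$. For nonzero $\psi\in W$, let $U_0=\mathbb R\psi$ and $U_{j+1}=U_j+\sum_c\dot cU_j$, where $c$ ranges over the elementary contexts. These subspaces grow strictly until they stabilize, so $U_{n-1}$ is stable under elementary contexts. Since the $\bar t_j$ form a basis, multilinearity and composition show that it is stable under all contexts.

In both cases of the lemma, it follows that $U_{n-1}=W$. The series $\dot c\psi$ with $c\in\mathcal C$ therefore span $W$. If $H(\psi)x=0$, then $\sum_jx_j\bar t_j$ vanishes on $W$, so $x=0$. □

Algorithm 2 estimates each transition by weighted least squares. It then multiplies the transitions by a factor $1-\eta$ computed from the sample.

```
Data   : a sample S of k ≥ 2 trees, with N nodes in total
Result : parameters (μ_S, λ_S) and a rational series r_S
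begin
   t_1, ..., t_n ← the trees returned by Basis(S);
   Γ ← k H(P_S)ᵀH(P_S) + N H(Φ_S)ᵀH(Φ_S);
   if Γ is singular then return the zero representation;
   for every tree s = f(t_{i_1}, ..., t_{i_q}) do
      x ← the minimizer of
          k ‖H_s(P_S) - H(P_S)x‖₂² + N ‖H_s(Φ_S) - H(Φ_S)x‖₂²;
      take x as the coordinates of μ_S(f) at (i_1, ..., i_q);
   λ_S ← (P_S(t_1), ..., P_S(t_n));
   τ ← trace of Γ⁻¹;
   η ← the least number 2^(-j), j ≥ 0, that is ≥ min(1, √τ ⌈log₂ k⌉);
   r_S ← the series computed by ((1-η)μ_S, λ_S);
end
```
**Algorithm 2:** Estimate$(S)$

A context contributes to the normal equations only if some $c[t_j]$ is a subtree of an example. There are at most $N^2$ such contexts, since each is specified by two nodes. The running time is therefore polynomial in $N$, with an exponent that depends only on the alphabet.

**Theorem 3.** *Let $P$ be a rational stochastic tree language with exponent $\alpha$ and canonical representation $(V,\mu,\lambda)$. Let $\mu_k,\lambda_k,r_k$ be the output of Estimate$(S_k)$. With probability one, for all large $k$, the basis found is the canonical basis, $r_k$ is absolutely convergent, and*
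$$|\mu_k-\mu|+|\lambda_k-\lambda|=O\Big(\sqrt{\tfrac{\log\log k}{k}}\Big),\qquad\|r_k-P\|=O\Big(\big(\tfrac{\log k}{\sqrt k}\big)^{\alpha}\Big).$$
*If $P$ is irreducible, then moreover*
$$|\mu_k-\mu|=O\Big(\sqrt{\tfrac{\log\log k}{N_k}}\Big)=O\big(k^{-1/(2\alpha)+o(1)}\big),\qquad\|r_k-P\|=O\Big(\tfrac{\log^{3/2}k}{\sqrt k}\Big).$$

*Proof.* By (A), the basis is eventually canonical. From then on, the least squares problems involve a fixed finite set of trees. On this set, the law of the iterated logarithm gives $P_{S_k}-P=O(\sqrt{\log\log k/k})$. This proves the bound for $\lambda_k$.

Fix $s=f(t_{i_1},\dots,t_{i_q})$ and let $x^*$ be the coordinate vector of $\bar s$. Every $\psi\in W$ satisfies $H_s(\psi)=H(\psi)x^*$, because each $\dot c\psi$ lies in $W$. Let $A$ be obtained by stacking $\sqrt k\,H(P_{S_k})$ and $\sqrt{N_k}\,H(\Phi_{S_k})$, and define the column $b$ in the same way from $H_s$. Comparing $P_{S_k}$ with $P$, and $\Phi_{S_k}$ with the series $\psi_k$ of Lemma 6, gives
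$$\|b-Ax^*\|_2=O(\sqrt{\log\log k}).$$

By Lemma 7, $H(P)$ has rank $n$. Hence $\Gamma=A^{\mathsf T}A$ is eventually invertible and $\tau=O(1/k)$. If $P$ is irreducible, Lemma 7 and the compactness of the unit sphere of $W$ bound the least singular value of $H(\psi_k)$ away from zero. The same then holds for $H(\Phi_{S_k})$ for large $k$, so $\tau=O(1/N_k)$.

The minimizer satisfies $x-x^*=\Gamma^{-1}A^{\mathsf T}(b-Ax^*)$, and $\Gamma^{-1}A^{\mathsf T}$ has operator norm at most $\sqrt\tau$. Therefore
$$|\mu_k-\mu|=O(\sqrt{\tau\log\log k}),$$
which gives both bounds for $\mu_k$, using Lemma 6 for $N_k$.

Passing to a balanced basis multiplies the parameter errors by at most a constant depending on $P$. Since $\eta$ is of order $\sqrt\tau\log k$, it eventually exceeds $|\mu_k-\mu|$ in that basis. Proposition 1 and Lemma 1 yield
$$\|r_k-P\|=O\big(\eta^\alpha+\sqrt{\log\log k/k}\big).$$
Substituting the two bounds for $\tau$, and the bound of Lemma 6 for $N_k$, completes the proof. □

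Algorithm 2 thus reaches the $\ell_1$ rate $k^{-1/2}$, up to logarithms, whenever the target has finite mean size or is irreducible. On the language of Example 1, its transition weights converge at rate $k^{-1+o(1)}$.

To obtain the optimal rate on every target, we combine Basis and Select. For $k\ge4$, let $j=\lfloor\log_2k\rfloor$ and let $n_j$ be the number of trees returned by Basis$(S_{2^j})$. Let $Q_k$ be the output of Select$(S_{2^j},n_j,j^{-2})$, computed once for each $j$.

**Theorem 4.** *There is an absolute constant $C$ such that, for every rational stochastic tree language $P$, with probability one,*
$$\|Q_k-P\|\le C\sqrt{\log\log k/k}\quad\text{for all large }k.$$
*No learner has error $o(\sqrt{\log\log k/k})$ almost surely on every target, either in $\ell_1$ or on the canonical parameters.*

*Proof.* Let $n$ be the rank of $P$. Since $\sum_jj^{-2}<\infty$, the bound of Theorem 1 holds for Select$(S_{2^j},n,j^{-2})$ for all large $j$, almost surely. By (A), $n_j=n$ for all large $j$. Finally, $2^j>k/2$, and $D_n\Lambda(P)\le\log j$ for large $j$. This proves the upper bound.

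For the lower bound, put $a_k=\sqrt{\log\log k/k}$. Let $P_\theta$ give probability $\theta\in\,]0,1[$ to the least tree $a$, and probability $1-\theta$ to another fixed tree. This language is rational, and $\theta=P_\theta(a)=\lambda(\bar a)$ is one of its canonical parameters. A learner contradicting the theorem would thus provide estimates with $|\hat\theta_k-\theta|=o(a_k)$ almost surely, for every $\theta$.

Draw $\theta$ uniformly. For some $k_0$, the event
$$E=\{\theta\in[1/4,3/4]\text{ and }|\hat\theta_k-\theta|\le a_k/10\text{ for all }k\ge k_0\}$$
has positive probability. Let $\mathcal G_k$ be generated by $S_k$ and the random bits of the learner, and let $X_k=P_{S_k}(a)$. Since $\theta=\lim X_k$ almost surely, Lévy's zero–one law gives $\Pr(E\mid\mathcal G_k)\to1$ almost surely on $E$.

Given $\mathcal G_k$, the variable $\theta$ has a beta law with mean within $1/k$ of $X_k$ and variance at most $1/(4k)$. So $|\theta-X_k|\le2/\sqrt k$ with conditional probability at least $3/4$. On $E$, for large $k$, this event and $E$ have an intersection of positive conditional probability. As $\hat\theta_k$ and $X_k$ are $\mathcal G_k$-measurable, this forces $|\hat\theta_k-X_k|\le a_k/10+2/\sqrt k$.

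Hence $\limsup|X_k-\theta|/a_k\le1/5$ almost surely on $E$. But the law of the iterated logarithm gives the value $\sqrt{2\theta(1-\theta)}\ge\sqrt{3/8}$, a contradiction. □

## 5 Discussion, Future Work and Conclusion

Theorems 1, 2 and 4 determine how fast rational stochastic tree languages can be learned as distributions. Negative weights, small singular values and infinite mean size do not affect the exponent of the rate. The sizes of the trees enter only through a logarithmic factor, which is necessary on finite samples and disappears from the almost sure bound.

Two limitations remain. First, the exponent in the running time of Select grows with the rank. Estimate does not have this drawback, but for reducible targets with infinite mean size we have proved only the $\ell_1$ rate $k^{-\alpha/2+o(1)}$ for it. We do not know whether one algorithm with a fixed polynomial exponent can reach the rate $k^{-1/2}$ on the whole class.

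Second, the hypotheses need not belong to the target class. Select returns a distribution that can be evaluated and sampled, but whose rank may exceed $n$. Estimate eventually returns an absolutely convergent series of rank at most $n$, which may take negative values of small total mass. Computing a hypothesis that is stochastic and of rank at most $n$, at the optimal rate, is a natural next problem.
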